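# Gap clusters and the optimal regret of every Gaussian bandit instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constant factors, the smallest regret attainable on a stochastic bandit instance when the order of the arms is unknown. The result covers unit-variance Gaussian rewards with means in $[0,1]$, for every number of arms and every horizon. The answer is an explicit formula in the clusters of arms with comparable gaps. It contains an entropy term, so regret $O(\sum_i1/\Delta_i)$ can be unattainable even when all means are known up to order. A single algorithm that knows only the horizon and the optimal mean attains the formula up to an additive two-arm term, which cannot be removed in general. When the optimal mean is at most $1/2$, we also determine the optimal regret of each instance among algorithms with worst-case regret at most $B$, for $C_0\sqrt{KT}\le B\le T/32$.

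## 1. Introduction

In the stochastic multi-armed bandit problem, an algorithm pulls one of $K$ arms in each of $T$ steps and observes a random reward from that arm. Let $\mu_i$ be the mean of arm $i$, let $\mu^*=\max_i\mu_i$, and let $\Delta_i=\mu^*-\mu_i$. If $N_i$ counts the pulls of arm $i$, the expected regret is

$$R_T=\sum_i\Delta_i\,\mathbb E[N_i].$$

Lai & Robbins (1985) found the optimal growth of $R_T$ for consistent algorithms on a fixed instance as $T\to\infty$. For finite $T$ there is a sequence of increasingly refined upper bounds. They include those for UCB1 (Auer et al., 2002), MOSS (Audibert & Bubeck, 2009) and UCB-Improved (Auer & Ortner, 2010). OCUCB (Lattimore, 2015) has regret $O(\sum_i\Delta_i^{-1}\log(T/H_i))$, where $H_i=\sum_j\min\{\Delta_i^{-2},\Delta_j^{-2}\}$. Lattimore (2018) refines this bound and shows that it is nearly unimprovable without a loss on other instances.

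ClusUCB (Anonymous, n.d.) seeks improvements by clustering the arms and tuning the exploration factors. Its adaptive variant clusters arms with similar empirical means. This suggests a basic question: *how small can the regret be if the clusters' means and sizes are known exactly, and only the membership of the arms is unknown?* The answer bounds what any such method can gain. It is the optimal regret of the instance itself.

Bounded regret is known to be possible when $\mu^*$ is given (Bubeck et al., 2013, with a lower bound on the gaps; Garivier et al., 2019, without one). These bounds exceed $\sum_i1/\Delta_i$ by logarithmic factors, and they do not improve when many arms are good. For many optimal arms, minimax rates are known (Zhu & Nowak, 2020; Ji et al., 2026; arXiv:2612.40129).

The closest precedent for our formula is in best-arm identification. There the gap-entropy conjecture of Chen & Li (2016), nearly settled by Chen et al. (2017), was recently proved (Aronow et al., 2026; Yao et al., 2026). Those lower bounds concern algorithms that must be correct on all instances. Our lower bound must hold for algorithms with no obligation outside the permutations of one instance.

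### Our Work

We group the arms by dyadic gap and weight each cluster by the sum of its inverse gaps. Let $\mathrm{Ent}$ be the entropy of the normalized weights. With a unique optimal arm and a long horizon, the optimal regret is of order

$$(1+\mathrm{Ent})\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$

Theorem 1 gives the formula for all instances and horizons. Theorem 2 shows that the cluster sizes can be learned at almost no cost, provided $\mu^*$ is known. Theorem 3 gives the price of also requiring a worst-case guarantee.

The lower bounds assume Gaussian rewards. The upper bounds hold for all 1-sub-Gaussian rewards. We do not optimize constants.

Table 1: Orders of gap-dependent regret for a unique optimal arm, a long horizon and small gaps. Here $\Delta$ is the smallest positive gap.

| Algorithm | Knowledge of the means | Regret |
|---|---|---|
| UCB-Improved | none | $\sum_i\Delta_i^{-1}\log(T\Delta_i^2)$ |
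| OCUCB | none | $\sum_i\Delta_i^{-1}\log(T/H_i)$ |
| Garivier et al. (2019) | $\mu^*$ | $\sum_i\Delta_i^{-1}\log(1/\Delta_i)$ |
| Theorem 2 | $\mu^*$ | $(1+\mathrm{Ent})\sum_i\Delta_i^{-1}+\Delta^{-1}\log\log(1/\Delta)$ |
| Theorem 1, upper and lower bound | all, up to order | $(1+\mathrm{Ent})\sum_i\Delta_i^{-1}$ |

Sections 2 and 3 present the algorithms. Section 4 states the results, Section 5 proves Theorem 1, and Section 6 concludes. The appendices contain the remaining proofs.

## 2. Cluster Search

**Notation.** An instance is a vector $\mu\in[0,1]^K$, and arm $i$ has rewards $\mathcal N(\mu_i,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. For $r\ge1$, the $r$-th *cluster* and its *weight* are

$$A_r=\{i:2^{-r}<\Delta_i\le2^{1-r}\},\qquad x_r=2^r|A_r|.$$

For $L\ge0$, the arms outside the first $L$ clusters form the set $G_L=\{i:\Delta_i\le2^{-L}\}$. Put

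$$m_L=|G_L|,\qquad D_L=\sum_{i\in G_L}\Delta_i,\qquad X_L=\sum_{r\le L}x_r,\qquad \mathcal H_L=\sum_{r\le L}x_r\log\frac{eX_L}{x_r}.$$

Empty clusters contribute zero, and $D_L=D_0$ for $L<0$. The sequence $\mathcal H_L$ is nondecreasing. Its limit is $\mathcal H_\infty=X_\infty(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the entropy of $(x_r/X_\infty)_r$. Our complexity measure is

$$\boxed{\;\Phi=\Phi(\mu,T)=\min_{L\ge0}\frac{TD_L+\mathcal H_L}{m_L}.\;}$$

The first term is the cost of playing a random arm of $G_L$ throughout. The second is the cost of finding such an arm.

We write $\Lambda=\lfloor\log_4T\rfloor$. We repeatedly use Gibbs' inequality: for nonnegative $z_s,w_s$ with $\sum_sz_s=Z$ and $\sum_sw_s\le1$,

$$\sum_sz_s\log\frac{eZ}{z_s}\le\sum_sz_s\log\frac e{w_s}.\tag{1}$$

The *deficit* of a collection of pulls is the sum of $\mu^*-\text{reward}$ over those pulls.

**The algorithm.** Cluster Search tests one random arm at a time, as in infinite-armed bandits (Berry et al., 1997). It uses a separate exploration factor at each scale.

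> **Algorithm 1: CS$(L)$**
>
> If $L=0$, pull one uniformly random arm forever. Otherwise, repeat the following *trial*.
>
> 1. Choose positive $\delta_1,\dots,\delta_L$ with sum at most $1/4$. Set $n_s=4^s\lceil2\log(1/\delta_s)\rceil$ and $a_s=2^{1-s}n_s$.
> 2. Draw an arm uniformly from all $K$ arms.
> 3. *Stages $s=1,\dots,L$.* Pull the arm $n_s$ times. End the trial as soon as the deficit within this stage exceeds $a_s$.
> 4. *Final stage.* Keep pulling the arm. End the trial when the deficit of the first $n$ pulls of this stage exceeds $2^{1-L}n+a_L$.

When the cluster sizes are known, we take $\delta_s=w_s/4$, where

$$w_s=\frac1{3X_L}\sum_{r\le L}x_r2^{-|s-r|}.\tag{2}$$

If $X_L=0$, we take $w_s=2^{-s}$. In both cases $\sum_sw_s\le1$.

## 3. Adaptive Cluster Search

The adaptive version estimates the weights (2) from its own earlier trials. It also relaxes its target when the search becomes expensive.

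> **Algorithm 2: ACS**
>
> **Input:** $T$ and $\mu^*$.
>
> For $\ell=\Lambda,\Lambda-1,\dots,0$, run a fresh copy of CS$(\ell)$ until its total deficit exceeds $\theta_\ell=256\,T2^{-\ell}$. The copy with $\ell=0$ is never stopped.
>
> At the start of each trial, let $c_s$ be the number of earlier trials of this copy that entered stage $s$. Let $Y=\sum_s2^sc_s$, and let $\bar s$ be the deepest stage entered so far (initially $0$). Use
> $$\delta_s=\frac{2^sc_s}{8Y}\quad(s\le\bar s),\qquad\delta_s=\frac1{10(s-\bar s)^3}\quad(s>\bar s).$$

These levels sum to at most $1/4$. A scale that has consumed a large share of the effort is tested more aggressively.

## 4. Main results

Define

$$\mathrm{OPT}(\mu,T)=\inf_{\text{algorithms}}\ \max_{\text{permutations }\pi}R_T(\pi\mu).$$

The algorithm in the infimum may depend on $\mu$ and $T$.

**Theorem 1 (Optimal regret).** *For all $K\ge2$, $T\ge1$ and Gaussian instances $\mu\in[0,1]^K$,*

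$$\mathrm{OPT}(\mu,T)\asymp\Phi(\mu,T).$$

*Proof.* See Section 5. □

For example, suppose $m$ arms are optimal and the rest have gap $\Delta$. Then

$$\Phi\asymp(K-m)\min\{T\Delta/K,\ 1/(m\Delta)\}.$$

For $T\ge K/m$, its maximum over $\Delta$ is of order $(K-m)\sqrt{T/(Km)}$, which agrees with the minimax rate in arXiv:2612.40129.

**Corollary 1 (Gap-dependent bound).** *If the optimal arm is unique and $T\min_{i:\Delta_i>0}\Delta_i\ge\mathcal H_\infty$, then*

$$\mathrm{OPT}(\mu,T)\asymp(1+\mathrm{Ent})\sum_{i:\Delta_i>0}\Delta_i^{-1}.$$

*The factor $1+\mathrm{Ent}$ is $O(\log\log4K)$, and this order is attained.*

*Proof.* See Appendix D. □

Let $\rho$ be the largest $r\le\Lambda$ with $A_r\ne\emptyset$, or $0$ if there is none. Put $\Gamma=2^\rho\log(1+\rho)$. When $\rho>0$, we have $\Gamma\asymp\Delta^{-1}\log\log(4/\Delta)$ for the smallest gap $\Delta$ exceeding $2^{-\Lambda}$. This term does not grow with the number of arms.

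**Theorem 2 (One algorithm).** *Given $T$ and the correct value of $\mu^*$, ACS satisfies, on every instance,*

$$R_T\lesssim\Phi+\min\{\Gamma,\ \Phi\log(2+\Lambda)\}.$$

*Proof.* See Appendix A. □

**Proposition 1.** *For all sufficiently large $T$ and every algorithm, there is a two-armed Gaussian instance with $\mu^*=1$ and gap $\Delta\ge T^{-1/4}$ on which $R_T\gtrsim\Delta^{-1}\log\log T$, although $\Phi\lesssim\Delta^{-1}$.*

*Proof.* See Appendix B. □

An algorithm that trusts a wrong value of $\mu^*$ can suffer linear regret. Call an algorithm *$B$-safe* if its regret is at most $B$ on every instance in $[0,1]^K$. Let $\mathrm{OPT}_B$ be defined like $\mathrm{OPT}$, with the infimum restricted to $B$-safe algorithms. Put

$$\Psi(b)=\sum_i\frac{\Delta_i}{(\Delta_i+b)^2}\log\Big(e+\frac{\Delta_i}b\Big).$$

**Theorem 3 (Optimal regret under a worst-case guarantee).** *There is a universal $C_0$ such that, if $\mu^*\le1/2$ and $C_0\sqrt{KT}\le B\le T/32$, then*

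$$\mathrm{OPT}_B(\mu,T)\asymp\Phi+\Psi(B/T).$$

*Moreover, one algorithm, given $T$, $B$ and a guess in $[0,1]$ for $\mu^*$, is $B$-safe for every guess. When the guess is correct, its regret is $O(\Phi+\Psi(B/T)+\Gamma)$.*

*Proof.* See Appendix C. □

The condition $\mu^*\le1/2$ leaves room in $[0,1]$ for a better arm, which a safe algorithm must rule out.

**Corollary 2.** *In Theorem 3, take $B=C_0\sqrt{KT}$. If every positive gap is at least $B/T$, then*

$$\mathrm{OPT}_B(\mu,T)\asymp\sum_{i:\Delta_i>0}\Delta_i^{-1}\log(eT\Delta_i^2/K).$$

*Proof.* See Appendix D. □

## 5. Proof of Theorem 1

### 5.1 Two comparisons between arms

Fix an algorithm and present the arms to it under uniformly random labels. Indices refer to arms, not labels. Write $e_i(n)=\mathbb E\min\{N_i,n\}$, and note that $e_i(n)/n$ is nonincreasing.

The first lemma is a swap argument of the kind used by Simchowitz et al. (2017) and Garivier et al. (2019).

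**Lemma 1.** *If $|\Delta_i-\Delta_j|\le d$, then for every integer $n\ge1$,*

$$\mathbb P(N_i\ge n)\le3\,\mathbb P(N_j\ge n)+d^2\big(e_i(n-1)+e_j(n-1)\big).\tag{3}$$

*Consequently,*

$$e_i(n)\le56\,e_j(n)\qquad\text{for } i,j\in G_{r-1},\ n\le4^r.\tag{4}$$

*Proof.* Assume $i\ne j$. Stop when one of the two arms is selected for the $n$-th time, before seeing that reward, or at time $T$. Let $p$ and $p'$ be the probabilities that this arm is $i$ and $j$ respectively.

Exchanging the two means exchanges $p$ and $p'$. The divergence $\mathrm{KL}$ between the two laws of the stopped history is at most $d^2(e_i(n-1)+e_j(n-1))/2$. Since $(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}$, we have $p\le2p'+2\,\mathrm{KL}$. Now (3) follows from $\mathbb P(N_i\ge n)\le p+p'$ and $p'\le\mathbb P(N_j\ge n)$.

Summing (3) over $n\le M$ gives $e_i(M)\le7e_j(M)$ whenever $(M-1)d^2\le1/2$. For $d=2^{1-r}$, this covers $M\le1+\lfloor4^r/8\rfloor$. Monotonicity of $e_i(n)/n$ extends the comparison to $n\le4^r$ at the cost of a factor $8$. □

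The next lemma is the main tool. If an arm's pull count often ends in a given range, then better arms also end in that range with a definite probability. A direct swap cannot show this, because the better arm may be pulled so often that the swap is detected. Instead, we hide the worse arm among many better arms that happen to look like it.

**Lemma 2.** *Let $F$ be a set of arms, not containing $j$, whose gaps are at most $\Delta_j$. Let $1\le n\le n'$, let $\lambda\ge\max\{4,n'\Delta_j^2\}$, and put $q=e^{-\lambda}$. If $q^2|F|\ge8$, then*

$$\frac1{|F|}\sum_{i\in F}\mathbb P(n\le N_i\le n')\ \ge\ \frac{q^2}8\Big(\mathbb P(N_j\ge n)-\frac{10\,\mathbb EN_j}{n'}\Big).$$

*Proof.* **The pool.** Realize the deficits of each arm $i$ as the unit increments of an independent Brownian motion $S_i$ with drift $\Delta_i$. For $i\in F\cup\{j\}$, put

$$W_i(u)=S_i(u)-\Delta_ju,\qquad\sigma_i=n'\wedge\inf\{u:|W_i(u)|=\sqrt{n'}\}.$$

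Let $Q$ be the law of $W_j$ stopped at $\sigma_j$. With $d_i=\Delta_j-\Delta_i$, the stopped path of arm $i$ has density

$$f_i=\exp\big(-d_iW_i(\sigma_i)-d_i^2\sigma_i/2\big)$$

with respect to $Q$. We have $|\log f_i|\le\sqrt\lambda+\lambda/2\le\lambda$.

Given all paths, mark each $i\in F$ independently with probability $q/f_i\in[q^2,1]$. The *pool* consists of $j$ and the $\nu$ marked arms. It has two properties.

- Conditionally on the pool, its members' stopped paths are independent with the common law $Q$.
- Conditionally on all paths and the algorithm's run, $\nu\ge q^2|F|/2$ with probability at least $1/2$, by Chebyshev's inequality.

**Sampling without replacement.** Call a pool member $i$ *exposed* once it receives a pull whose index exceeds $\sigma_i$. Condition on:

- the pool, the set of labels it occupies, and the algorithm's random seed;
- the labels and paths of all arms outside the pool;
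- the stopped path at each pool *label*;
- the increments after the stopping time for each pool *arm*.

By the first property and the strong Markov property, the bijection between pool labels and pool arms is still uniform. The run depends on its value at a label only after that label is exposed. Thus exposures draw pool arms uniformly without replacement. At the end, the unexposed arms are uniformly assigned to the unexposed labels.

Let $p$ be the probability that $j$ is exposed, and let $U$ count the marked arms that are never exposed. Each exposure made while $j$ is unexposed hits $j$ with conditional probability at least $1/(\nu+1)$. If $j$ stays unexposed and $U<\nu/2$, there were at least $(\nu+1)/2$ such exposures. Hence

$$\mathbb P(j\text{ unexposed},\ U<\nu/2)\le2p.$$

**Counting.** Let $E=\{j\text{ unexposed},\,N_j\ge n\}$. This event does not depend on the marks, and $\mathbb P(E)\ge\mathbb P(N_j\ge n)-p$. Unexposed arms have at most $n'$ pulls and are exchangeable. Therefore

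$$\sum_{i\in F}\mathbb P(n\le N_i\le n')\ge\mathbb E[U\mathbf 1_E]\ge\frac{q^2|F|}4\Big(\frac{\mathbb P(E)}2-2p\Big)\ge\frac{q^2|F|}8\big(\mathbb P(N_j\ge n)-5p\big).$$

Finally, given the other paths, the labels and the seed, $N_j$ is a bounded stopping time for the standard Brownian motion $W_j$. Markov's and Doob's inequalities give

$$p\le\mathbb P(N_j>n')+\mathbb P\Big(\sup_{u\le N_j}|W_j(u)|\ge\sqrt{n'}\Big)\le\frac{2\,\mathbb EN_j}{n'}.\qquad\square$$

### 5.2 The lower bound

Let $R$ be the regret under random labels. It is at most the maximum over permutations, so it suffices to show $\Phi\lesssim R$. If $R>T/2$, this follows from $\Phi\le T$.

Otherwise, let $L$ be the largest integer in $[0,\Lambda]$ with $T2^{-L}\ge2R$, and put $m=m_L$. Arms outside $G_L$ receive at most $T/2$ pulls in expectation. So some $g\in G_L$ satisfies

$$\mathbb EN_g\ge\frac T{2m},\qquad\text{and hence}\qquad e_g(n)\ge\frac n{2m}\quad(n\le T).\tag{5}$$

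**Step a: the term $TD_L/m$.** If $L<\Lambda$, then $TD_L/m\le T2^{-L}<4R$. If $L=\Lambda$, apply (4) with $r=\Lambda+1$ and $n=T$. Every $j\in G_L$ then has $\mathbb EN_j\ge T/(112m)$, so $TD_L/m\le112R$.

**Step b: the cost of each cluster.** For each nonempty $A_r$ with $r\le L$, let $j_r$ minimize $\mathbb EN_j$ over $A_r$. Put $\alpha_r=m4^{-r}\,\mathbb EN_{j_r}$. By (4), (5) and the definition of regret,

$$\alpha_r\ge\frac1{112},\qquad\sum_{r\le L}x_r\alpha_r\le mR.\tag{6}$$

**Step c: many clusters of equal weight cannot all be cheap.**

**Lemma 3.** *There are universal $\gamma>0$ and $k_0$ with the following property. If $k\ge k_0$ nonempty clusters $r_1<\dots<r_k\le L$ have weights within a factor $2$ of each other, then $\max_l\alpha_{r_l}>\gamma\log k$.*

*Proof.* Take $\gamma=1/640000$ and $a=\gamma\log k$, with $k$ large enough that $a\ge1$. Suppose that every $\alpha_{r_l}\le a$. Comparing with $j_{r_1}$ in (4) gives

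$$\mathbb P(N_i\ge n)\le\frac{e_i(n)}n\le\frac{56a}m\qquad(i\in G_{r_1-1},\ n\ge4^{r_1}).\tag{7}$$

Let $u=\lceil k/2\rceil$ and $F=A_{r_u}$. This cluster is large, because its weight is comparable to that of a much finer cluster:

$$|F|=2^{-r_u}x_{r_u}\ge2^{-r_u-1}x_{r_k}\ge2^{r_k-r_u-1}\ge2^{k/2-2}.$$

Let $M=4^v$ be the smallest power of $4$ that is at least $10^4a$, and put $q=e^{-4M}$. Then $q^2\ge k^{-1/2}$, so $q^2|F|\ge8$ for large $k$.

Fix $r=r_l$ with $v<l<u$. Put $j=j_r$, $n=4^{r-v}$ and $n'=4^{r+v}$. Then $4^{r_1}\le n\le T/M$, and (7) gives $e_g(n)\le T/(4m)$. Since $\mathbb EN_g\le e_g(n)+T\,\mathbb P(N_g\ge n)$, inequality (5) yields $\mathbb P(N_g\ge n)\ge1/(4m)$. By (3) and (7),

$$\frac1{4m}\le3\,\mathbb P(N_j\ge n)+\frac{448a}{Mm},\qquad\text{so}\qquad\mathbb P(N_j\ge n)\ge\frac1{15m}.$$

Also $\mathbb EN_j/n'\le10^{-4}/m$ and $n'\Delta_j^2\le4M$. Lemma 2 now gives

$$\frac1{|F|}\sum_{i\in F}\mathbb P(4^{r-v}\le N_i\le4^{r+v})\ge\frac{q^2}{128m}.$$

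Sum this over the $u-v-1$ values of $r$. Each integer lies in at most $2v+1$ of the ranges, and all the ranges start at or above $4^{r_1}$. By (7),

$$(u-v-1)\frac{k^{-1/2}}{128}\le56a(2v+1).$$

The left side grows like $\sqrt k$ and the right side like $\log k\log\log k$. This is a contradiction for large $k$. □

Summing over nearly disjoint ranges of sample counts follows Chen et al. (2017). Lemma 2 allows us to do it without leaving the permutations of $\mu$.

**Step d: the entropy.** For $h\ge0$, let $J_h=\{r\le L:2^{-h-1}<x_r/X_L\le2^{-h}\}$.

If $|J_h|\ge2k_0$, apply Lemma 3 to the $\lceil|J_h|/2\rceil$ members with the smallest $\alpha_r$. At least half of $J_h$ then has $\alpha_r\ge\gamma\log(|J_h|/2)$. For smaller classes, use $\alpha_r\ge1/112$. In both cases,

$$\sum_{r\in J_h}x_r\alpha_r\gtrsim\sum_{r\in J_h}x_r\log(4e|J_h|).$$

Apply (1) with weights $2^{-h/2}/(4|J_h|)$ for $r\in J_h$. Since $h\log2\le\log(X_L/x_r)$, we obtain

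$$\mathcal H_L\le\sum_h\sum_{r\in J_h}x_r\log(4e|J_h|)+\tfrac12\mathcal H_L.$$

By (6), $\mathcal H_L\lesssim mR$. Together with Step a, this proves $\Phi\lesssim R$.

### 5.3 The upper bound

For the analysis, let CS$(L)$ run without a time limit. Call a run of a stage $s\le L$ *charged* if its arm is outside $G_L$. Let $z_s$ be $2^s$ times the number of charged runs of stage $s$, and put

$$\mathcal C=\sum_{\text{charged runs}}2^s\log(1/\delta_s).$$

**Lemma 4.** *For any choice of levels allowed in Algorithm 1, the following hold.*

*(a) A trial of an arm in $G_L$ ends in stage $s$ with probability at most $\delta_s$, and in the final stage with probability at most $\delta_L$. From any trial boundary, the expected number of further trials is at most $2K/m_L$. Each arm is tried at most $2/m_L$ times in expectation.*

*(b) An arm in $A_r$ passes each stage $s\ge r+2$ with conditional probability at most $1/4$. Consequently, with $w_s$ as in (2),*

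$$2^s\,\mathbb P(\text{its trial enters stage }s)\le16\cdot2^{r-|s-r|},\qquad\mathbb E\sum_sz_s\log\frac e{w_s}\lesssim\frac{\mathcal H_L}{m_L}.\tag{8}$$

*(c) The regret in the first $T$ steps is at most*

$$\min\{4T2^{-L},\ 2TD_{L-2}/m_L\}+O(\mathbb E\,\mathcal C).$$

*Proof.* The case $L=0$ is immediate, so let $L\ge1$.

(a) The sub-Gaussian maximal inequality bounds the first probability by $\exp(-4^{-s}n_s/2)\le\delta_s$. The exponential supermartingale bounds the second by $\exp(-2^{1-L}a_L)\le\delta_L$. So each trial lasts forever with conditional probability at least $m_L/(2K)$, which gives the other two claims.

(b) For $s\ge r+2$ we have $2^{1-s}\le\Delta_i/2$. The probability of passing is therefore at most $\exp(-n_s\Delta_i^2/8)\le e^{-6}$. This gives the first part of (8). By (a),

$$\mathbb Ez_s\le\frac{32}{m_L}\sum_{r\le L}x_r2^{-|s-r|}.$$

For the second part, use $\log(e/w_s)\le\log(3eX_L/x_r)+|s-r|$ in the term indexed by $r$, and sum over $s$.

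(c) Arms with gap at most $2^{2-L}$ contribute at most $4T2^{-L}$ in total. They also contribute at most $T\Delta_i$ per trial, and hence at most $2TD_{L-2}/m_L$ by (a).

For the other arms, suppose an arm of gap $\Delta$ is pulled until its deficit after $n$ pulls exceeds $n\Delta/2+a$. For $n\ge4a/\Delta$, it survives $n$ pulls with probability at most $e^{-n\Delta^2/32}$. Its expected regret is therefore $O(a+1/\Delta)$.

It follows that stage $s$ costs $O(a_s)$ when $\Delta>2^{-s}$. When $\Delta\le2^{-s}$, it costs at most $\Delta n_s\le a_s$. For $\Delta>2^{2-L}$, the final stage costs $O(a_L)$, which we assign to the preceding run of stage $L$. Since $a_s\lesssim2^s\log(1/\delta_s)$, the claim follows. □

**Lemma 5.** *There is $L\le\Lambda$ with $\mathcal H_L/m_L\lesssim\Phi$ such that either*

*(i) $T2^{-L}\lesssim\Phi$, or*

*(ii) $L=\Lambda$ and $TD_{\Lambda-k}/m_\Lambda\lesssim4^k\Phi$ for all $k\ge0$.*

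*Proof.* Every cluster satisfies

$$4^{\Lambda-r}x_r\le T\sum_{i\in A_r}\Delta_i\le8\cdot4^{\Lambda-r}x_r.\tag{9}$$

Hence $TD_{\Lambda-k}\le TD_\Lambda+2\cdot4^kX_\Lambda$, and it suffices to check (ii) for $k=0$. Let $L_0$ attain the minimum that defines $\Phi$.

If $L_0\ge\Lambda$, then $m_\Lambda\ge m_{L_0}$, and (9) gives $TD_\Lambda+\mathcal H_\Lambda\le TD_{L_0}+3\mathcal H_{L_0}$. So $L=\Lambda$ works.

If $L_0<\Lambda$, take the largest $L\in[L_0,\Lambda]$ with $m_L\ge m_{L_0}/2$. Apply (1) with weights $x_r/(2X_{L_0})$ for $r\le L_0$ and $2^{r-\Lambda-2}$ for $L_0<r\le L$. Using (9),

$$\mathcal H_L\le2\mathcal H_{L_0}+\sum_{L_0<r\le L}x_r(3+\Lambda-r)\le2\mathcal H_{L_0}+3TD_{L_0}.$$

Thus $\mathcal H_L/m_L\le6\Phi$. If $L=\Lambda$, then $TD_\Lambda/m_\Lambda\le2\Phi$, which gives (ii). Otherwise, more than half of $G_{L_0}$ has gap above $2^{-L-1}$. Then $T2^{-L}\le4\Phi$, which is (i). □

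Run CS$(L)$ with this $L$ and with $\delta_s=w_s/4$. By (8), $\mathbb E\,\mathcal C\lesssim\Phi$. Lemmas 4(c) and 5 give regret $O(\Phi)$ for every ordering of the arms. This proves Theorem 1. □

## 6. Conclusions and future work

Up to universal constants, the optimal regret of a Gaussian instance balances the cost of settling for a good arm against the cost of finding one. The second cost depends on the entropy of the gap clusters. Once the optimal mean is known, exact knowledge of all other means saves at most a constant factor and a two-arm term.

The constants in our lower bound are large, and sharp constants remain open. It would also be useful to extend the lower bound to Bernoulli rewards and to remove the knowledge of $T$ from Theorem 2.

## References

Anonymous. UCB with clustering and improved exploration. Manuscript, n.d.

Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

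Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

Auer, P. and Ortner, R. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.

Berry, D. A., Chen, R. W., Zame, A., Heath, D. C., and Shepp, L. A. Bandit problems with infinitely many arms. *Annals of Statistics*, 25, 1997.

Bubeck, S., Perchet, V., and Rigollet, P. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.

Chen, L. and Li, J. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.

Chen, L., Li, J., and Qiao, M. Towards instance optimal bounds for best arm identification. *COLT*, 2017.

Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

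Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.

Ji, K., Di, Q., Zhao, Q., Zhao, H., and Gu, Q. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

Lattimore, T. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

Lattimore, T. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19, 2018.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

*Minimax optimal regret for bandits with multiple optimal arms.* arXiv:2612.40129.

Simchowitz, M., Jamieson, K., and Recht, B. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

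Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

Zhu, Y. and Nowak, R. On regret with multiple best arms. *NeurIPS*, 2020.

## Appendix

### A. Proof of Theorem 2

We first show that CS$(L)$, with $L\le\Lambda$ and the adaptive levels, satisfies

$$\mathbb E\,\mathcal C\lesssim\frac{\mathcal H_L}{m_L}+\min\Big\{\Gamma,\ \frac{X_L}{m_L}\log(2+\Lambda)\Big\}.\tag{10}$$

Write $m=m_L$, $X=X_L$ and $Z=\sum_sz_s$. If $X=0$ there are no charged runs, so assume $X>0$.

**Case a: runs with $s\le\bar s$.** Let $\zeta_t$ be the contribution of trial $t$ to $Z$. If trial $t$ uses an arm of $G_L$ and ends, let $f_t$ be the factor by which it multiplies $1+Y$. Otherwise let $f_t=1$. Put $M_t=\prod_{t'<t}f_{t'}$.

By induction, $1+Y\le(1+\sum_{t'<t}\zeta_{t'})M_t$ at the start of trial $t$. So $Y\le2ZM_t$ whenever that trial is charged.

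At the $c$-th charged run of stage $s$, if $s\le\bar s$, we have $c_s\ge\max\{1,c-1\}\ge c/2$. Therefore

$$\log(1/\delta_s)\le\log\frac{32ZM_t}{2^sc}.$$

The right side is nonnegative for every charged run. Sum over $c$ and use $d!\ge(d/e)^d$. The runs in this case contribute at most

$$\sum_sz_s\log\frac{32eZ}{z_s}+\sum_t\zeta_t\log M_t.$$

By (1) and (8), the first sum has expectation $O(\mathcal H_L/m)$.

For the second sum, note that $1+Y\ge2^{\bar s}$. A trial whose deepest stage is $s$ therefore has $f_t\le1+2^{s-\bar s+1}$. By Lemma 4(a),

$$\mathbb E[\log f_t\mid\text{past}]\le\frac mK\Big(\log3+\sum_{k\ge1}k^{-3}\log(1+2^{k+1})\Big)\lesssim\frac mK.$$

Hence $\mathbb E\sum_t\log f_t\lesssim1$. At most $2K/m$ trials are expected after any given trial, so $\mathbb E\sum_t\log M_t\lesssim K/m$, where the sum is over trials that occur. By (8), $\mathbb E[\zeta_t\mid\text{past}]\lesssim X/K$. Since $M_t$ is known before trial $t$, the second sum has expectation $O(X/m)$.

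**Case b: runs with $s>\bar s$.** Such a run contributes $O(2^s\log(1+s-\bar s))$. The total is $O(Z\log(2+\Lambda))$, and $\mathbb EZ\lesssim X/m$. This gives the second option in (10).

For the first option, let $\rho'\le\rho$ index the last nonempty cluster among the first $L$.

Consider trials that start with $\bar s\ge\rho'$. For an arm in $A_r$ with $r\le L$, we have $s-\bar s\le s-r$. By (8), its trial contributes $O(2^r)$ in expectation. These trials contribute $O(X/m)$ in all.

Now consider trials that start with $\bar s<\rho'$. Each stage is new only once, so the stages $s\le\rho'+2$ contribute $O(\Gamma)$. At most one of these trials enters stage $\rho'$. If it is charged, Lemma 4(b) bounds the expected contribution of its stages beyond $\rho'+2$ by a constant times

$$\sum_{s>\rho'+2}4^{\rho'+2-s}\,2^s\log(1+s)\lesssim\Gamma.$$

This proves (10).

**Combining the copies.** Take $L$ from Lemma 5, and put $\Phi^+=\Phi+\min\{\Gamma,\Phi\log(2+\Lambda)\}$. Let $Q_\ell$ be the regret of adaptive CS$(\ell)$ over $T$ steps. For $\ell\le L$ we have $\mathcal H_\ell/m_\ell\le\mathcal H_L/m_L$. So Lemma 4(c) and (10) give

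$$Q_\ell\le\min\{4T2^{-\ell},\ 2TD_{\ell-2}/m_L\}+C_1\Phi^+,\tag{11}$$

with $C_1$ universal.

Conditionally on being started, copy $\ell$ has regret at most $Q_\ell$. Its regret also equals its expected deficit, by optional stopping. Allowing for the last pull, this is at most $\theta_\ell+1+\sqrt T\lesssim\theta_\ell$.

Call $\ell\le L$ *sufficient* if $\theta_\ell\ge32C_1\Phi^+$. Split the deficit into its gap part and its noise part. By Markov's and Doob's inequalities, a sufficient copy is stopped with probability at most

$$2Q_\ell/\theta_\ell+4T/\theta_\ell^2\le1/8.$$

If no level is sufficient, then $T\lesssim\Phi^+$ and the theorem holds trivially. Otherwise, let $\ell^\circ$ be the largest sufficient level. Copy $\ell^\circ-k$ is started with probability at most $8^{-k}$.

If $\ell^\circ<L$, or if Lemma 5(i) holds, then $\theta_{\ell^\circ}\lesssim\Phi^+$. The regret is at most a constant times

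$$\sum_{\ell\ge\ell^\circ}\theta_\ell+\sum_{k\ge1}8^{-k}2^k\theta_{\ell^\circ}\lesssim\Phi^+.$$

In the remaining case, $\ell^\circ=L=\Lambda$ and Lemma 5(ii) holds. By (11), $Q_{\Lambda-k}\lesssim4^k\Phi^+$. The regret is then at most $\sum_k8^{-k}Q_{\Lambda-k}\lesssim\Phi^+$. □

### B. Proof of Proposition 1

This is a regret version of the iterated-logarithm obstruction of Farrell (1964). Use random labels and put $a=(\log\Lambda)/8$. Suppose that $\mathbb EN_2\le a4^r$ on each instance $(1,1-2^{-r})$ with $2\le r\le\Lambda/2$.

For large $T$, Markov's inequality gives $\mathbb P(N_1\ge T/2)\ge0.98$. Applying (3) with $n=4^{r-2}$ then gives $\mathbb P(N_2\ge4^{r-2})\ge1/4$. Hence the event

$$E_r=\{4^{r-2}\le N_2\le8a4^r\}$$

has probability at least $1/8$.

The divergence from this instance to the instance $(1,1)$ is at most $a/2$. The binary divergence satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. So under $(1,1)$, the event $E_r$ has probability at least $2^{-8}e^{-4a}=2^{-8}\Lambda^{-1/2}$.

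At most $O(\log a)$ of these events occur together. Summing over $r$ gives $\sqrt\Lambda\lesssim\log a$, which fails for large $T$. So some instance has regret above $a2^r$ in one of its two orderings, while $\Phi\le2^{r+1}$. □

### C. Proof of Theorem 3

Put $b=B/T$ and $h_b(y)=(y+b)^{-2}\log(e+y/b)$. Then $\Psi(b)=\sum_i\Delta_ih_b(\Delta_i)$.

**Lower bound.** Theorem 1 supplies the term $\Phi$. The other term follows from the usual change of measure.

Fix $i$, and raise its mean to $\mu^*+\epsilon$, where $\epsilon=\max\{\Delta_i,16b\}\le1/2$. On this alternative, a $B$-safe algorithm has $\mathbb P(N_i\le T/2)\le2b/\epsilon\le1/8$.

If $\mathbb EN_i\le T/4$ on $\mu$, the same event has probability at least $1/2$ on $\mu$. Thus

$$\frac{(\Delta_i+\epsilon)^2}2\,\mathbb EN_i\ge\frac12\log\frac\epsilon{2b}-\log2\ge\frac16\log\frac\epsilon{2b},$$

and so $\mathbb EN_i\gtrsim h_b(\Delta_i)$. If $\mathbb EN_i>T/4$, the same conclusion follows from $T\ge b^{-2}\ge h_b(\Delta_i)$. Summing over $i$ gives $R_T\gtrsim\Psi(b)$.

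**An index policy.** Let $\beta=b/C_0$, so that $T\beta^2\ge K$. We use the MOSS index

$$I_i(n)=\hat\mu_i(n)+\sqrt{\tfrac4n\log^+\tfrac1{n\beta^2}},\qquad I_i(0)=\infty,$$

where $\hat\mu_i(n)$ averages $n$ rewards and $\log^+y=\log\max\{1,y\}$.

For an optimal arm $i^*$, put $\xi=\sup_n(\mu^*-I_{i^*}(n))_+$. Lemma 9.3 of Lattimore & Szepesvári (2020) states that, for independent 1-sub-Gaussian rewards, $\mathbb P(\xi>y)\le15\beta^2/y^2$ for every $y>0$. Hence $\mathbb E\xi\le8\beta$.

Let $\kappa_i(y)=|\{n\ge0:I_i(n)\ge\mu_i+y\}|$. For $\beta/2\le y\le2$, the bonus is at most $y/2$ once $n\ge32y^{-2}\log(e+y/\beta)$. Summing the remaining tail probabilities gives $\mathbb E\kappa_i(y)\lesssim h_\beta(y)$.

Consider the policy that always pulls an arm of largest index. On the event $\xi\le\Delta_i/2$, it has $N_i\le\kappa_i(\Delta_i/2)$. Its regret $R^I$ therefore satisfies

$$R^I\le T(\beta+2\,\mathbb E\xi)+\sum_{\Delta_i>\beta}\Delta_i\,\mathbb E\kappa_i(\Delta_i/2)\lesssim T\beta+K/\beta\lesssim T\beta.\tag{12}$$

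For $\Delta_i>\beta$ we also have $\mathbb EN_i\le\mathbb E\kappa_i(\Delta_i/2)+60T\beta^2/\Delta_i^2$, and otherwise $\mathbb EN_i\le T$. Hence

$$R^I\lesssim T\beta^2\,\Psi(\beta).\tag{13}$$

**The combined algorithm.** Let $\tilde\mu$ be the guess for $\mu^*$. Run the index policy and a base algorithm on separate samples. The base algorithm is CS or ACS, with deficits measured from $\tilde\mu$.

Take an index step whenever some index is at least $\tilde\mu+\beta$. Otherwise take a base step. Once the total deficit of the base steps exceeds $T\beta$, take only index steps.

**Safety.** The index steps form an initial part of a run of the index policy. They cost $O(T\beta)$ by (12).

A base step occurs only if $\mu^*-\tilde\mu\le\xi+\beta$. The expected deficit of the base steps is at most $T\beta+1+\sqrt T$. Their regret is thus at most $T(\mathbb E\xi+2\beta)+1+\sqrt T\lesssim T\beta$.

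The total is $O(B/C_0)$, which is at most $B$ for a suitable universal $C_0$.

**Regret for a correct guess.** Let $R^0$ be the regret of a full run of the base algorithm. The base steps cost at most $R^0$. Before the permanent switch, arm $i$ receives at most $\kappa_i(\Delta_i+\beta)$ index steps, so these steps cost $O(\Psi(\beta))$.

The switch requires the deficit of the full base run to exceed $T\beta$ at some time. By Markov's and Doob's inequalities, this event has probability at most

$$\frac{2R^0}{T\beta}+\frac4{T\beta^2}.$$

It is independent of the index policy's samples. Multiplying the first term by (12) and the second by (13) bounds the regret after the switch by $O(R^0+\Psi(\beta))$.

Finally, $\Psi(\beta)\lesssim\Psi(b)$. Theorems 1 and 2 bound $R^0$ and give the two upper bounds. □

### D. Proofs of the corollaries

**Corollary 1.** Let $\Delta$ be the smallest positive gap. If $m_L>1$, then $TD_L/m_L\ge T\Delta/2\ge\mathcal H_\infty/2$. If $m_L=1$, the expression in the definition of $\Phi$ equals $\mathcal H_\infty$. So $\Phi\asymp\mathcal H_\infty$, and $X_\infty\asymp\sum_{\Delta_i>0}\Delta_i^{-1}$.

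Let $r'$ index the last nonempty cluster. Then $x_r/X_\infty\le K2^{r-r'}$. Applying (1) with weights $\frac12(1+r'-r)^{-2}$ gives

$$1+\mathrm{Ent}\lesssim\log(2+\log_2K)+\sum_{k>\log_2K}K2^{-k}\log(2+k)\lesssim\log\log4K.$$

For tightness, take $K=2^n$, one optimal arm, and $|A_r|=2^{n-r}$ for $1\le r\le n$. All $n$ weights are equal, so $\mathrm{Ent}=\log n$. □

**Corollary 2.** Let $b=B/T$. Every nonempty cluster has $2^r\le2/b$, so the weights $b2^r/4$ sum to at most $1$. By (1), $\Phi\le\mathcal H_\infty\lesssim\Psi(b)$. For $\Delta_i\ge b=C_0\sqrt{K/T}$, the $i$-th term of $\Psi(b)$ is of order $\Delta_i^{-1}\log(eT\Delta_i^2/K)$. The claim follows from Theorem 3. □
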